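\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\St}{\mathfrak{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Local lower bounds on entropic characteristics:\\ dimension-free accuracy and its computational limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be a fixed linear combination of marginal entropies with minimum zero, such as the quantum conditional mutual information. We show that the minimum of $f$ over the trace-distance ball of radius $\eps$ about any finite-dimensional state can be estimated in polynomial time with error $O(\eps\ln(1/\eps))$, if the radius is allowed to vary by $\eps^2$. The error does not depend on the dimension, and no commutativity is assumed. For the basic characteristics the estimate extends to all infinite-dimensional states. Unless $\mathrm{P}=\mathrm{NP}$, the order of the error cannot be improved for one fixed classical function of this type.
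\end{abstract}

\tableofcontents

\section{Introduction}

When a state $\rho$ is known only up to an error $\eps$ in the trace distance, the guaranteed value of a characteristic $f$ is
$$
L_f(\rho\,|\,\eps)=\inf\left\{f(\sigma)\,|\,\sigma\in\St(\HH),\ \tfrac12\|\rho-\sigma\|_1\le\eps\right\}.
$$
Shirokov \cite{LLB} studied lower bounds on this quantity, calling a bound \emph{faithful} if it tends to $f(\rho)$ as $\eps\to0$. His general tool (Lemma 2 in \cite{LLB}, refined in \cite[Lemma 3]{ADV}) bounds $f(\sigma)$ through the value of $f$ at $[\rho-\eps I]_+$. It is designed for all nonnegative locally almost affine functions and is easy to evaluate. However, it requires $\sigma$ to commute with $\rho$, and it gives nothing if no eigenvalue of $\rho$ exceeds $\eps$.

We ask how close to $L_f$ an efficiently computable bound can come, \emph{for each individual state}. Say that a number $\widehat L$ is a local lower bound with \emph{defect at most} $E$ if
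\begin{equation}\label{defect}
L_f(\rho\,|\,\eps+\eps^2)-E\le\widehat L\le L_f(\rho\,|\,\eps).
\end{equation}
Our results are as follows.
\begin{itemize}
\item Let $f$ be a linear combination of output entropies of channels, with minimum zero, and let $c$ be the sum of the moduli of its coefficients. For every finite-dimensional state and $\eps\le1/2$, a bound with defect at most $228\,c\,\eps\ln(3/\eps)$ is computable in time polynomial in the input length and $1/\eps$ (Proposition 1).
\item For the entropy, the relative entropy to a faithful state and the quantum (conditional) mutual information, defect $O(\eps\ln(1/\eps))$ is achieved at every infinite-dimensional state, even one with $f(\rho)=+\infty$ (Proposition 2).
\item The entropic form of $f$ matters. A deterministic procedure that is valid for general locally almost affine functions, and evaluates them polynomially many times, has defect $\Omega(\eps\ln n)$ on $n$ points, for fixed $\eps\le1/16$ (Proposition 4).
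\item For a fixed sum of a mutual information and two equivocations, and every fixed small $\eps$, achieving defect $\kappa\eps\ln(1/\eps)$ is NP-hard. Here $\kappa>0$ is an absolute constant (Proposition 5).
\end{itemize}
The universal term $(1+\eps)h_2(\eps/(1+\eps))$ in the bounds of \cite{LLB} has order $\eps\ln(1/\eps)$. So, for entropic functions and up to the change of radius in (\ref{defect}), every larger loss can be removed, along with the commutativity assumption. A loss of this order must remain unless $\mathrm{P}=\mathrm{NP}$. We make no attempt to optimize the constants.

\section{Preliminaries}

\subsection{Quantum systems}

Hilbert spaces are finite-dimensional except in Section 4.2. We write $\St(\HH)$ for the set of states, $S$ for the von Neumann entropy and $h_2$ for the binary entropy. We put $\langle X,Y\rangle=\Tr X^*Y$ and $\|X\|_2^2=\langle X,X\rangle$. A function $f$ on states is extended to positive operators by $\tilde f(\tau)=(\Tr\tau)f(\tau/\Tr\tau)$ and $\tilde f(0)=0$.

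We call $f$ \emph{entropic} if
\begin{equation}\label{ent}
f(\rho)=\Tr H\rho+\sum_{k=1}^m c_kS(\Phi_k(\rho)),\qquad c\doteq\sum_{k=1}^m|c_k|>0,
\end{equation}
where $H$ is Hermitian, the $c_k$ are real and $\Phi_k$ is a channel with output dimension $d_k$. Examples with minimum zero are the entropy, the relative entropy $D(\cdot\|\omega)$ with $\omega>0$, the mutual information $I(A\!:\!B)$ and the conditional mutual information $I(A\!:\!B|C)$.

An entropic function is \emph{locally almost affine} (LAA) with constant $c$:
\begin{equation}\label{LAA}
|f(p\rho+(1-p)\sigma)-pf(\rho)-(1-p)f(\sigma)|\le c\,h_2(p).
\end{equation}
Recall that $h_2(p)\le p\ln(e/p)$ and that the right side increases on $[0,1]$. Hence, if $f\ge0$, $\tau\geq0$ and $1-r\le\Tr\tau\le1$ with $r\in(0,1]$, then
\begin{align}
f(\sigma)&\ge\tilde f(\tau)-cr\ln(e/r)&&\text{for any state }\sigma\ge\tau,\label{down}\\
f(\tau+(1-\Tr\tau)\omega)&\le\tilde f(\tau)+cr\ln(e/r)&&\text{if }f(\omega)=0.\label{up}
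\end{align}

For $\mu>0$ and $\tau\ge0$ put $Q_\mu(\tau)=-\Tr\tau\ln\mu-\tilde S(\tau)$. Nonnegativity of the relative entropy and operator monotonicity of the logarithm give
\begin{equation}\label{Q}
-(\Tr\tau)\ln\Tr\mu\le Q_\mu(\tau)\le(\Tr\tau)\ln(b/\Tr\tau)\qquad\text{if }\tau\le b\mu.
\end{equation}
In particular,
\begin{equation}\label{Qsmall}
|Q_\mu(\tau)|\le\delta\qquad\text{if }\ \tau\le\mu,\quad 1-\delta\le\Tr\tau\le1,\quad\Tr\mu\le1+\delta.
\end{equation}

The next lemma uses the distributions of Nussbaum and Szko{\l}a \cite{NS}. An estimate like its first inequality, for depolarized states, appears in \cite[Lemma 2.2]{Yang}. The logarithm of a singular operator is taken on its support.\smallskip

\textbf{Lemma 1.} \emph{Let $0\le\tau\le\mu$, $\tau\ne0$, $\mu>0$ and $y=\|(\ln\mu-\ln\tau)\tau^{1/2}\|_2$. Then}
$$
y^2\le\Tr\mu-\Tr\tau\qquad\textit{and}\qquad y\le(\Tr\tau)^{1/2}\ln(1+\Tr\mu/\Tr\tau).
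$$

\emph{Proof.} Write $\tau=\sum_ia_i|\varphi_i\rangle\langle\varphi_i|$ with $a_i>0$, and $\mu=\sum_jb_j|\psi_j\rangle\langle\psi_j|$. Let $\xi$ take the value $\ln(b_j/a_i)$ with probability $a_i|\langle\varphi_i|\psi_j\rangle|^2/\Tr\tau$. Then
$$
\mathbb E\xi^2=\frac{y^2}{\Tr\tau},\qquad \mathbb Ee^{\xi}\le\frac{\Tr\mu}{\Tr\tau},\qquad \mathbb Ee^{-\xi}=\frac{\Tr\tau^2\mu^{-1}}{\Tr\tau}\le1.
$$
The function $u\mapsto\cosh\sqrt u$ is convex, so $2\cosh(y/\sqrt{\Tr\tau})\le1+\Tr\mu/\Tr\tau$. Now use $2\cosh u\ge2+u^2$ and $2\cosh u\ge e^u$. $\Box$

\subsection{Discrete random variables}

We identify distributions on finite sets with diagonal states and write $H(\cdot)$ for the Shannon entropy. A linear combination of Shannon entropies of marginals has the form (\ref{ent}), with a dephasing included in each $\Phi_k$. Dephasing does not increase the trace distance. So $L_f(p\,|\,\eps)$ is then the minimum over the ordinary total variation ball about $p$.

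\section{Basic lemma}

For commuting states, the argument of \cite{LLB} writes $\sigma$ as a part dominated by $\rho$ plus a remainder, and discards the remainder because $f\ge0$. We make such a splitting in a \emph{square root} of $\sigma$. The lemma shows that the interference between the two parts is described by a linear functional, with a dimension-free error.\smallskip

\textbf{Lemma 2.} \emph{Let $V,Z:\KK\to\HH$ be operators and $\sigma=(V+Z)(V+Z)^*$. Let $M\ge1$ and $\delta\in(0,5]$, and suppose that $1-\delta\le\Tr\sigma\le1$. Put $\ell=\ln(65M/\delta)$.}\smallskip

\noindent A) \emph{If $\mu>0$, $VV^*\le M\mu$ and $\|\sigma-\mu\|_1\le\delta$, then}
$$
|Q_\mu(\sigma)-Q_\mu(ZZ^*)|\le6\ell\,(\delta+\|Z\|_2^2).
$$

\noindent B) \emph{Let $f$ be a nonnegative function of the form (\ref{ent}). Let $\mu_k>0$ satisfy $\Phi_k(VV^*)\le M\mu_k$ and $\|\Phi_k(\sigma)-\mu_k\|_1\le\delta$ for all $k$, and put}
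\begin{equation}\label{K}
K=H-\sum_kc_k\Phi_k^*(\ln\mu_k).
\end{equation}
\emph{Then}
\begin{equation}\label{tangent}
\tilde f(\sigma)\ge\Tr K(\sigma-ZZ^*)-6c\ell\,(\delta+\|Z\|_2^2).
\end{equation}

\textbf{Remark 1.} No relation between $Z$ and the $\mu_k$ is assumed. The unknown value $\tilde f(ZZ^*)$ enters part B only through its sign.\smallskip

\emph{Proof.} A) Put $W=V+Z$ and $z=\|Z\|_2^2$. Note that $\ell\ge\ln13>5/2$. As in the Alicki--Fannes--Winter method \cite{AF,W}, we pass to a common majorant of $\sigma$ and $\mu$:
$$
\nu=[\sigma-\mu]_+,\qquad\mu'=\mu+\nu\ge\sigma,\qquad E=\ln\mu'-\ln\mu\ge0.
$$
Then $\Tr\nu\le\delta$, $\Tr\mu'\le1+\delta$ and $Q_\mu(\tau)=Q_{\mu'}(\tau)+\Tr E\tau$.

We have $ZZ^*\le2\sigma+2VV^*\le4M\mu'$ and $z\ln(\delta/z)\le\delta$. So (\ref{Q}) and (\ref{Qsmall}) give
\begin{equation}\label{e1}
|Q_{\mu'}(\sigma)|\le\delta,\qquad|Q_{\mu'}(ZZ^*)|\le z\ell+\delta.
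\end{equation}
It remains to estimate $\Tr E(\sigma-ZZ^*)=\langle W,EW\rangle-\langle Z,EZ\rangle$.

Write $W=W_1+W_2$, where $W_1=\mu(\mu')^{-1}W$ and $W_2=\nu(\mu')^{-1}W$. Since $WW^*\le\mu'$,
$$
W_1W_1^*\le\mu(\mu')^{-1}\mu\le\mu,\qquad W_2W_2^*\le\nu(\mu')^{-1}\nu\le\nu.
$$
By Klein's inequality, $0\le\langle W_1,EW_1\rangle\le\Tr E\mu\le\delta$. By Lemma 1, $\|EW_1\|_2^2\le\Tr E^2\mu\le\delta$. As $\|W_2\|_2^2\le\delta$, it follows that
\begin{equation}\label{e2}
|\langle W,EW\rangle-\langle W_2,EW_2\rangle|\le3\delta.
\end{equation}

The operator $G=W_2-Z$ also equals $V-W_1$. The first expression gives $\|G\|_2\le a\doteq\sqrt\delta+\sqrt z$. The second gives $GG^*\le4M\mu\le4M\mu'$. If $G\neq0$, apply Lemma 1 to $\tau=GG^*$ with each of these two majorants and subtract. This yields
$$
\|EG\|_2\le2\|G\|_2\ln\!\left(e^2+\frac{4M(1+\delta)}{\|G\|_2^2}\right)\le2a\ln\!\left(e^2+\frac{4M(1+\delta)}{a^2}\right)\le2a\ell.
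$$
Here we used that $u\mapsto u\ln(e^2+b/u^2)$ is increasing for $b>0$, that $a^2\ge\delta$, and that $e^2\delta+4M(1+\delta)\le65M$. Therefore
\begin{equation}\label{e3}
|\langle W_2,EW_2\rangle-\langle Z,EZ\rangle|=|\mathrm{Re}\langle W_2+Z,EG\rangle|\le2a^2\ell\le4(\delta+z)\ell.
\end{equation}
The bounds in (\ref{e1})--(\ref{e3}) add up to $5\delta+4\delta\ell+5z\ell\le6\ell(\delta+z)$.\smallskip

B) Let $B_1,\dots,B_n$ be Kraus operators of $\Phi_k$. The map sending $X$ to the block row $X'=(B_1X,\dots,B_nX)$ is linear, preserves $\|\cdot\|_2$, and satisfies $X'X'^*=\Phi_k(XX^*)$. So part A applies at the output of each channel. For every $\tau\ge0$,
\begin{equation}\label{KQ}
\Tr K\tau-\tilde f(\tau)=\sum_kc_kQ_{\mu_k}(\Phi_k(\tau)).
\end{equation}
Subtract this identity for $\tau=ZZ^*$ from the same identity for $\tau=\sigma$. Part A and $\tilde f(ZZ^*)\ge0$ give (\ref{tangent}). $\Box$

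\section{Characteristics of quantum systems}

\subsection{Entropic functions in finite dimensions}

For a convex function, $L_f$ is the value of a convex program. Convex duality is applied to the entanglement of formation in \cite{EoF}. Explicit minimizers are known for the entropy \cite{HD} and for classical divergences \cite{Gour}.

The quantum mutual information and its conditional version are neither convex nor concave. The continuity bounds in \cite{AF,W,CMI-CB,LCB} subtract from $f(\rho)$ a worst-case loss determined by a dimension, a rank or an energy. Similarly, the relative entropy bound of \cite{BLT} subtracts $\eps\ln M+h_2(\eps)$ when $\rho\le M\omega$. Such bounds can be sharp for particular states, but they do not determine $L_f$ at a given state.

We choose coordinates in which the nonconvexity of $f$ does little harm. Fix $R:\KK\to\HH$ with $RR^*=\rho$. For a pair $x=(\Psi,T)$, where $\Psi:\KK\to\HH$ and $0<T<I_\KK$, put
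$$
\sigma(x)=\Psi T^{-1}\Psi^*,\qquad\Delta(x)=(R-\Psi)(I-T)^{-1}(R-\Psi)^*.
$$
For every $Y:\KK\to\HH$ we have
\begin{equation}\label{square}
\sigma(x)=\Psi Y^*+Y\Psi^*-YTY^*+ZZ^*,\qquad Z=\Psi T^{-1/2}-YT^{1/2}.
\end{equation}
This identity shows the well-known convexity of $\Tr\sigma(x)$ in $x$ (cf.\ \cite{LR}), and likewise that of $\Tr\Delta(x)$. Adding the identities for $\sigma(x)$ and $\Delta(x)$ with $Y=R$, we get
\begin{equation}\label{sum}
\sigma(x)+\Delta(x)=\rho+Z_1Z_1^*+Z_2Z_2^*,
\end{equation}
where
$$
Z_1=\Psi T^{-1/2}-RT^{1/2},\qquad Z_2=(R-\Psi)(I-T)^{-1/2}-R(I-T)^{1/2}.
$$

Let $\eps,\theta>0$ satisfy $r\doteq\eps+\theta\le1$, and put $t=\theta/4$. Consider the compact convex set
$$
\CC=\left\{x\ |\ tI\le T\le(1-t)I,\ \ \Tr\sigma(x)\le1,\ \ \Tr\Delta(x)\le r\right\}.
$$

\textbf{Lemma 3.} A) \emph{If $x\in\CC$, then $\Tr\sigma(x)\ge1-r$ and $\|\rho-\sigma(x)\|_1\le2r$. Every state $\varsigma\ge\sigma(x)$ satisfies $\frac12\|\rho-\varsigma\|_1\le r$.}\smallskip

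\noindent B) \emph{For every state $\sigma$ with $\frac12\|\rho-\sigma\|_1\le\eps$ there is $x\in\CC$ with $\sigma(x)\le\sigma$.}\smallskip

\emph{Proof.} By (\ref{sum}), $\rho-\varsigma\le\rho-\sigma(x)\le\Delta(x)$. So the positive parts of both differences have trace at most $r$, which gives A.

For B, put $\Gamma=[\rho-\sigma]_+$ and $N=(\sigma+\Gamma)^{-1}R$, with the inverse taken on the support. Since $RR^*\le\sigma+\Gamma$, we have $(\sigma+\Gamma)N=R$ and $N^*(\sigma+\Gamma)N\le I$. Take
$$
\Psi=(1-2t)\sigma N,\qquad T=(1-2t)N^*\sigma N+tI.
$$
Then $tI\le T\le(1-t)I$, and
$$
\begin{pmatrix}\sigma&\Psi\\\Psi^*&T\end{pmatrix}\ge(1-2t)\begin{pmatrix}\sigma&\sigma N\\N^*\sigma&N^*\sigma N\end{pmatrix}\ge0,
$$
$$
\begin{pmatrix}\Gamma+4t\rho&R-\Psi\\(R-\Psi)^*&I-T\end{pmatrix}\ge(1-2t)\begin{pmatrix}\Gamma&\Gamma N\\N^*\Gamma&N^*\Gamma N\end{pmatrix}+t\begin{pmatrix}4\rho&2R\\2R^*&I\end{pmatrix}\ge0.
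$$
Taking Schur complements gives $\sigma(x)\le\sigma$ and $\Delta(x)\le\Gamma+\theta\rho$. $\Box$\smallskip

Now let $\KK=\HH$ and $R=\rho^{1/2}$. For a function (\ref{ent}) put
$$
\ell=\ln\frac{52}{r\theta},\qquad\lambda=6c\ell,\qquad\mu_k(x)=\Phi_k(\sigma(x))+\frac{\theta}{d_k}I,
$$
and define the smooth function
$$
J(x)=\Tr(H+\lambda I)\sigma(x)+\sum_kc_k\Tr\left[\mu_k(x)-\mu_k(x)\ln\mu_k(x)\right].
$$
Call $x_0\in\CC$ \emph{almost stationary} if $J'(x_0)[x-x_0]\ge-cr$ for all $x\in\CC$. For such a point put
\begin{equation}\label{Lhat}
\widehat L=\tilde f(\sigma(x_0))-37\,c\,r\ell.
\end{equation}

\textbf{Proposition 1.} \emph{Let $f$ be an entropic function with minimum zero, let $\rho$ be any state, and let $\eps,\theta>0$ satisfy $\eps+\theta\le1$.}\smallskip

\noindent A) \emph{For every almost stationary point,}
\begin{equation}\label{main}
L_f(\rho\,|\,\eps+\theta)-76\,c\,(\eps+\theta)\ln(8/\theta)\le\widehat L\le L_f(\rho\,|\,\eps).
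\end{equation}

\noindent B) \emph{For rational input data, with the channels given by Kraus operators or Choi matrices, such a point can be found in time polynomial in the input length, $1/\theta$ and $\|H\|/c$.}\smallskip

\textbf{Remark 2.} For $\theta=\eps^2$ and $\eps\le1/2$, the defect is at most $228\,c\,\eps\ln(3/\eps)$.

The change of radius can be removed at a logarithmic cost. Let $\eps\le1/2$ and $\theta=\eps^2/(1+f(\rho)/c)$. Mixing a state of the $r$-ball with $\rho$, with weight $s=\theta/r$ on $\rho$, moves it into the $\eps$-ball. By (\ref{LAA}), this increases $f$ by at most $sf(\rho)+ch_2(s)\le c\eps+c\eps\ln(e/\eps)$. Hence, with an absolute implied constant,
$$
0\le L_f(\rho\,|\,\eps)-\widehat L\le O\!\left(c\,\eps\ln\frac{2+f(\rho)/c}{\eps}\right).
$$

Part A says that the nonconvex problem has no seriously misleading stationary points. In spirit it resembles the Burer--Monteiro approach to semidefinite programs \cite{BM}.\smallskip

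\emph{Proof.} A) Let $x_0=(\Psi_0,T_0)$, $\sigma_0=\sigma(x_0)$ and $Y=\Psi_0T_0^{-1}$. Define $K$ by (\ref{K}) with $\mu_k=\mu_k(x_0)$. The derivative of $\sigma(\cdot)$ at $x_0$ in the direction $x-x_0$ equals $\Psi Y^*+Y\Psi^*-YTY^*-\sigma_0$. So almost stationarity means that
\begin{equation}\label{stat}
\Tr(K+\lambda I)(\Psi Y^*+Y\Psi^*-YTY^*-\sigma_0)\ge-cr\qquad\forall(\Psi,T)\in\CC.
\end{equation}

Take $x\in\CC$. Put $V=YT^{1/2}$ and define $Z$ as in (\ref{square}), so that $\sigma(x)=(V+Z)(V+Z)^*$. We have
$$
VV^*\le\Psi_0T_0^{-2}\Psi_0^*\le t^{-1}\sigma_0.
$$
By Lemma 3A, $\|\Phi_k(\sigma(x))-\mu_k\|_1\le4r+\theta<5r$. Thus Lemma 2B applies with $M=4/\theta$ and $\delta=5r$, and its $\ell$ is the present one. Using (\ref{tangent}), then (\ref{square}) and (\ref{stat}), we obtain
\begin{align*}
\tilde f(\sigma(x))&\ge\Tr K(\sigma(x)-ZZ^*)-\lambda\|Z\|_2^2-5\lambda r\\
&=\Tr(K+\lambda I)(\sigma(x)-ZZ^*)-\lambda\Tr\sigma(x)-5\lambda r\\
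&\ge\Tr(K+\lambda I)\sigma_0-cr-\lambda-5\lambda r\\
&\ge\Tr K\sigma_0-cr-6\lambda r.
\end{align*}
The operator $Z$ need not be small. The term $\lambda I$ was included in $J$ in order to cancel its contribution. By (\ref{KQ}) and (\ref{Qsmall}), $\Tr K\sigma_0\ge\tilde f(\sigma_0)-cr$.

Now let $\sigma$ be a state with $\frac12\|\rho-\sigma\|_1\le\eps$, and choose $x$ by Lemma 3B. Inequality (\ref{down}) gives
$$
f(\sigma)\ge\tilde f(\sigma_0)-36\,cr\ell-cr\ln(e^3/r)\ge\widehat L.
$$
This proves the right inequality in (\ref{main}), using only $f\ge0$.

For the left inequality, let $f(\omega)=0$. The state $\sigma_0+(1-\Tr\sigma_0)\omega$ lies within distance $r$ of $\rho$ by Lemma 3A. So (\ref{up}) gives $L_f(\rho\,|\,r)\le\widehat L+38\,cr\ell$. Finally, $\ell\le2\ln(8/\theta)$.\smallskip

B) We use the conditional gradient method, with its standard analysis for nonconvex functions \cite{LJ}. Scale $f$ so that $c=1$. Below, ``polynomial'' refers to the quantities named in the statement.

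On $\CC$ we have $\|\Psi\|_2\le1$, $T^{-1}\le t^{-1}I$ and $(\theta/d_k)I\le\mu_k(x)\le2I$. Hence $J$ and its first two derivatives are polynomially bounded. Let $b\ge1$ be a polynomial bound on $|J''(x)[y-y',y-y']|$ for $x,y,y'\in\CC$.

At the point $(1-2t)(R,I)$, every constraint defining $\CC$ holds with margin at least $t$. So $\CC$ contains a known ball of inverse-polynomial radius. The ellipsoid method \cite{GLS} therefore finds, in polynomial time, a point of $\CC$ that minimizes a given linear function to any prescribed inverse-polynomial accuracy.

Start at any point of $\CC$. At a point $x$, find $y\in\CC$ that minimizes $J'(x)[y-x]$ to within $r/2$. If $J'(x)[y-x]\ge-r/2$, then $x$ is almost stationary. Otherwise, replace $x$ by $x+\frac{r}{2b}(y-x)$. This decreases $J$ by at least $r^2/(8b)$, so the number of steps is polynomial. All these estimates tolerate inverse-polynomial rounding errors, and both inequalities in (\ref{main}) were obtained with a margin of order $cr$. $\Box$\smallskip

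\textbf{Example 1.} Noncommuting states can change the answer by an unbounded amount. Let $f=I(A\!:\!B)$ and let $\rho$ be the pure state with vector
$$
\sqrt{1-\eps^2}\,|00\rangle+\frac{\eps}{\sqrt m}\sum_{i=1}^m|ii\rangle.
$$
Its distance from $|00\rangle\langle00|$ is $\eps$, so $L_f(\rho\,|\,\eps)=0$. A state $\sigma$ in the same ball that commutes with $\rho$ satisfies $\sigma\ge(1-\eps)\rho$. By (\ref{LAA}), it has $f(\sigma)\ge2(1-\eps)\eps^2\ln m-3\ln2$.

\subsection{Infinite-dimensional systems}

Let $\HH=\HH_{A_1}\otimes\dots\otimes\HH_{A_n}$ be separable. In each factor choose increasing finite-dimensional subspaces with dense union, and let $\HH_j$ be the tensor product of the $j$-th subspaces. Call a state \emph{finite} if it is supported by some $\HH_j$. We consider lower semicontinuous functions $f:\St(\HH)\to[0,+\infty]$ with the following properties.
\begin{itemize}
\item[(a)] On finite states, $f(\rho)=\Tr H\rho+\sum_Xc_XS(\rho_X)$. Here $X$ runs over the subsets of parties, $c=\sum_X|c_X|>0$, and $H$ is a symmetric operator leaving each $\HH_j$ invariant.
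\item[(b)] The function $f$ vanishes at some state, and (\ref{LAA}) holds whenever $f(\rho)$ and $f(\sigma)$ are finite.
\item[(c)] Every state $\sigma$ is a limit of finite states $\sigma_i$ with $f(\sigma_i)\to f(\sigma)$.
\end{itemize}

The entropy has these properties. So does $D(\cdot\|\omega)$ for faithful $\omega$, with the $\HH_j$ spanned by eigenvectors of $\omega$. In both cases (c) holds for the normalized compressions of $\sigma$ to $\HH_j$ \cite{Lind}.

The extended conditional mutual information $I(A\!:\!B|C)$ of \cite[Theorem 2]{CMI}, and hence the mutual information, also has these properties. It is lower semicontinuous and does not increase under channels on $A$. It satisfies (\ref{LAA}) and is continuous when $A$ is finite-dimensional \cite{CMI-CB}. To obtain (c), first truncate $A$ by channels converging to the identity, using monotonicity and lower semicontinuity. Then truncate $B$ and $C$, using continuity.\smallskip

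\textbf{Proposition 2.} \emph{Let $f$ be as above and let $\rho$ be any state, possibly with $f(\rho)=+\infty$. Let $\eps,\theta>0$ satisfy $\eps+2\theta\le1$. Choose a state $\rho'$ supported by some $\HH_j$ with $\frac12\|\rho-\rho'\|_1<\theta$. Define $\widehat L$ by (\ref{Lhat}) on the space $\HH_j$, with $\rho'$ in place of $\rho$ and $\eps+\theta$ in place of $\eps$. Then}
$$
L_f(\rho\,|\,\eps+3\theta)-76\,c\,(\eps+2\theta)\ln(8/\theta)\le\widehat L\le L_f(\rho\,|\,\eps).
$$
\emph{For $\theta=\eps^2/3$ this bound has defect $O(c\,\eps\ln(1/\eps))$ as $\eps\to0$, and it is faithful.}\smallskip

\textbf{Remark 3.} The infimum $L_f$ is taken over all states on $\HH$, although the computation takes place on $\HH_j$.\smallskip

\emph{Proof.} Here $r=\eps+2\theta$. The left inequality follows from (b) as in Proposition 1, together with the triangle inequality.

By (c), the right inequality will follow if we prove $f(\sigma)\ge\widehat L$ for states $\sigma$ supported by some $\HH_i$, $i\ge j$, with $\frac12\|\rho'-\sigma\|_1\le\eps+\theta$. Regard $R$ as an operator from $\KK=\HH_j$ to $\HH_i$, and let $\CC'$ be the corresponding set from Lemma 3.

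Extend each $\mu_X=\mu_X(x_0)$ to the larger marginal space as $\mu_X\oplus\zeta I$. Choose $\zeta>0$ so small that the added trace is less than $r-\theta$. Let $K'$ be the resulting operator (\ref{K}) on $\HH_i$. It leaves $\HH_j$ invariant and coincides there with $K$.

Let $P$ be the projector onto $\HH_j$. If $(\Psi,T)\in\CC'$, then $(P\Psi,T)\in\CC$, since this replacement turns $\sigma(x)$ and $\Delta(x)$ into their compressions by $P$. The range of $Y$ lies in $\HH_j$. Hence the left side of (\ref{stat}), with $K'$ in place of $K$, does not change under this replacement. Thus (\ref{stat}) holds on all of $\CC'$, and the proof of Proposition 1A gives $f(\sigma)\ge\widehat L$.

Faithfulness follows because $L_f(\rho\,|\,\eps)\to f(\rho)$ as $\eps\to0$, by lower semicontinuity. $\Box$

\subsection{A bound in closed form}

Lemma 2 also gives a bound that requires no optimization. For a finite-dimensional state $\rho$ put
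$$
K_\rho=H-\sum_kc_k\Phi_k^*(\ln\Phi_k(\rho)),\qquad v(\rho)=\|(K_\rho-f(\rho)I)\rho^{1/2}\|_2^2.
$$
For $f=I(A\!:\!B|C)$, the number $v(\rho)$ is the variance of $\ln\rho_{ABC}+\ln\rho_C-\ln\rho_{AC}-\ln\rho_{BC}$ in the state $\rho$.\smallskip

\textbf{Proposition 3.} \emph{If $f$ is an entropic function with minimum zero and $\eps\in(0,1)$, then}
$$
-2\sqrt{\eps\,v(\rho)}-19\,c\,\eps\ln(33/\eps)\le L_f(\rho\,|\,\eps)-(1-\eps)f(\rho)\le c\,h_2(\eps).
$$

\emph{Proof.} For the upper bound, mix $\rho$ with a zero of $f$.

For the lower bound, let $\frac12\|\rho-\sigma\|_1\le\eps$. Take a small $\theta$ and choose $x$ by Lemma 3B. Let $\mu_k=\Phi_k(\rho)+(\theta/d_k)\Pi_k$, where $\Pi_k$ projects onto the kernel of $\Phi_k(\rho)$. Since $\Phi_k^*(\Pi_k)R=0$, the operator (\ref{K}) satisfies $KR=K_\rho R$. In particular, $\Tr K\rho=f(\rho)$.

Put $Z_3=(R-\Psi)(I-T)^{-1/2}$, so that $\Delta(x)=Z_3Z_3^*$ and $Z_3-Z_2=R(I-T)^{1/2}$. By (\ref{sum}), each of $\|Z_1\|_2^2$, $\|Z_2\|_2^2$, $\|Z_3\|_2^2$ is at most $r$. Again by (\ref{sum}),
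\begin{align*}
\Tr K(\sigma(x)-Z_1Z_1^*)&=f(\rho)\left(1-\|Z_3\|_2^2+\|Z_2\|_2^2\right)\\
&\quad-\mathrm{Re}\left\langle Z_3+Z_2,\,(K-f(\rho)I)R(I-T)^{1/2}\right\rangle\\
&\ge(1-r)f(\rho)-2\sqrt{r\,v(\rho)}.
\end{align*}
Apply Lemma 2B with $V=RT^{1/2}$, $Z=Z_1$, $M=1$ and $\delta=2r+\theta$. Then use (\ref{down}) and let $\theta\to0$. $\Box$\smallskip

\textbf{Example 2.} Let $f=I(A\!:\!B|C)$. Since $v(\rho^{\otimes n})=n\,v(\rho)$, every finite-dimensional state and every fixed $\eps\in(0,1)$ satisfy
$$
L_f(\rho^{\otimes n}\,|\,\eps)=(1-\eps)\,n\,I(A\!:\!B|C)_\rho+O(\sqrt n).
$$
If $\rho$ is mixed, then $[\rho^{\otimes n}-\eps I]_+=0$ for large $n$, so the general bound of \cite{LLB} gives no information here. Example 1 shows that the variance term cannot be omitted from Proposition 3.

\section{Characteristics of discrete random variables}

\subsection{The limit of general methods}

The general bounds of \cite{LLB} use only nonnegativity, almost affinity and a few values of $f$. We show that these data cannot give a dimension-free defect. The proof hides a random sign pattern from the queries, a standard device for approximately additive set functions (see, e.g., \cite{CDDK}). It also uses the almost linearity of functions like $y\ln|y|$, familiar from the work of Kalton and Peck \cite{KP}.

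Let $\mathfrak F_n$ be the class of functions on distributions on $n$ points that have minimum zero and satisfy (\ref{LAA}) with $c=8$. Let $u$ be the uniform distribution.\smallskip

\textbf{Proposition 4.} \emph{Fix $\eps\in(0,1/16]$ and let $n$ be sufficiently large. Suppose that a deterministic procedure evaluates $f$ adaptively at no more than $\frac15\exp(n^{1/4}/2)$ distributions, and outputs $\widehat L\le L_f(u\,|\,\eps)$ for every $f\in\mathfrak F_n$. Then its output for the Shannon entropy satisfies}
$$
\widehat L\le L_H(u\,|\,\eps+\eps^2)-\frac{\eps}{20}\ln n.
$$

\emph{Proof.} For $y\in(0,1]$ put $g(y)=\min\{1,[2\ln(1/y)/\ln n-1]_+\}$, and let $g(0)=1$. Thus $g(y)=1$ for $y\le1/n$ and $g(y)=0$ for $y\ge n^{-1/2}$. For $s\in\{-1,1\}^n$ define
$$
x_s(q)=\sum_is_iq_ig(q_i),\qquad\varphi(x)=x\,[\ln(|x|n^{1/8})]_+,\qquad f_s(q)=H(q)-\varphi(x_s(q)).
$$

We first show that $f_s\in\mathfrak F_n$. We have $|x_s(q)|\le\min\{1,2H(q)/\ln n\}$, and $|\varphi(x)|\le\frac18|x|\ln n$ on $[-1,1]$. So $\frac34H\le f_s\le\frac54H$, and $f_s$ has minimum zero.

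Let $\bar q=pq+(1-p)q'$. The function $g$ is $(2/\ln n)$-Lipschitz in $\ln y$, and
$$
q_i|\ln(\bar q_i/q_i)|\le q_i\ln(1/p)+(1-p)q_i'.
$$
Combining this with the symmetric inequality for $q'$ gives
$$
|x_s(\bar q)-px_s(q)-(1-p)x_s(q')|\le\frac{2}{\ln n}\left(h_2(p)+2p(1-p)\right)\le\frac{4h_2(p)}{\ln n}.
$$
For $n\ge e^8$, the function $\varphi$ is $\frac14\ln n$-Lipschitz on $[-1,1]$. So this discrepancy changes $\varphi$ by at most $h_2(p)$.

Next, $\varphi(x)=\frac x8\ln n+\psi(x)$, where $\psi(x)=x\ln\max\{|x|,n^{-1/8}\}$. On $[-1,1]$ we have $|\psi|\le1/e$ and $|\psi'(x)|\le1+\ln(1/|x|)$ almost everywhere. Hence, for $p\le1/2$,
$$
|\psi(px+(1-p)x')-p\psi(x)-(1-p)\psi(x')|\le2p\,(2+\ln(1/p))+2p/e\le6h_2(p).
$$
The case $p>1/2$ is symmetric. Adding the contribution $h_2(p)$ of the entropy, we get (\ref{LAA}) with $c=8$.

Now choose $s$ uniformly at random. For a fixed $q$ we have $\sum_i(q_ig(q_i))^2\le n^{-1/2}$. By Hoeffding's inequality,
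$$
\Pr\{|x_s(q)|>n^{-1/8}\}\le2\exp(-n^{1/4}/2).
$$
So, with probability greater than $1/2$, we have $|x_s(q)|\le n^{-1/8}$ for $q=u$ and for all the distributions queried when $f=H$. Fix such an $s$ with at least $n/2$ negative entries. The procedure receives the same answers for $f_s$ as for $H$. Its output for $H$ is therefore at most $L_{f_s}(u\,|\,\eps)$.

Form $q$ from $u$ by removing total mass $\eps$ evenly from the points with $s_i=-1$, and adding mass $\eps$ to the first point. For large $n$ we have $g(q_1)=0$, and so $|x_s(q)-\eps|\le n^{-1/8}+1/n$. Also $H(q)\le(1-\eps)\ln n+\ln2$. Consequently,
$$
L_{f_s}(u\,|\,\eps)\le\left(1-\eps-\frac\eps8\right)\ln n+O(1).
$$
The Fannes--Audenaert inequality \cite{Aud} gives $L_H(u\,|\,\eps+\eps^2)\ge(1-\eps-\eps^2)\ln n-\ln2$. The claim follows since $\eps/8-\eps^2\ge\eps/16$. $\Box$

\subsection{The equivocation and the mutual information}

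Exact minimization of entropy over transportation polytopes is NP-hard \cite{KSS}. The information bottleneck is NP-hard to approximate within errors that decrease polynomially with the alphabet size \cite{BV}. To match Proposition 1 we need a gap that is independent of the alphabet sizes and arises inside a small ball.

Let $X=(U,V,A,B)$ be a tuple of random variables on finite alphabets, and let $Z$ and $W$ be binary. Put
$$
f_*=I(X\!:\!Z)+H(A|UW)+H(B|VW).
$$
This is an entropic function with minimum zero and $c=7$.\smallskip

\textbf{Proposition 5.} \emph{There are constants $\kappa,\eps_0>0$ such that, for every fixed rational $\eps\in(0,\eps_0]$, the following task is NP-hard: given the rational table of a distribution $p$, output a local lower bound on $f_*$ at $p$ with defect at most $\kappa\,\eps\ln(1/\eps)$.}\smallskip

\textbf{Remark 4.} Thus, unless $\mathrm{P}=\mathrm{NP}$, Proposition 1 with $\theta=\eps^2$ has the optimal order of defect for the class of entropic functions. We do not claim this for each member of the class. In particular, we leave open whether the conditional mutual information alone admits a smaller defect.\smallskip

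\emph{Proof.} An instance of Label Cover consists of a rational distribution $\pi(u,v)$ on the edges of a bipartite graph, an alphabet $\Sigma$ of size $s$, and a nonempty relation $R_{uv}\subseteq\Sigma^2$ for each edge. Its \emph{value} is the largest $\pi$-measure of the edges satisfied by a labelling of the vertices.

We use the following consequence of the PCP theorem and parallel repetition \cite{ALMSS,Raz}. There is $\alpha>0$ such that, for every $\delta\in(0,1/4]$, it is NP-hard to distinguish value $1$ from value at most $\delta$, for instances with $s\le\delta^{-\alpha}$.

Put $\delta=(2\eps)^{1/(2\alpha+1)}$ and $\kappa=1/(4\alpha+2)$, and take $\eps$ so small that $\delta\le1/4$. Then $2\eps s^2\le\delta$.

Define $p$ as follows. The pair $(U,V)$ has distribution $\pi$. The labels $A,B$ are uniform on $\Sigma$, independent of each other and of $(U,V)$. We set $W=0$ and $Z=z(X)$. Here $z(x)=1$ if $(u,v)$ is an edge and $(a,b)\in R_{uv}$, and $z(x)=0$ otherwise.

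The number $\beta=p(Z=1)$ does not exceed the value. We may assume that $\beta\le\delta$, since otherwise the instance is already decided. Also $\beta\ge s^{-2}\ge8\eps$. For $r\in[\eps,2\eps]$ put
$$
F(r)=h_2(\beta-r)+2\ln s+r\ln r.
$$

\emph{Suppose the value is $1$.} Let $\nu$ be the distribution under which $(U,V)\sim\pi$, the pair $(A,B)$ is given by a satisfying labelling, $Z=0$ and $W=1$. Take
$$
q=p-r\,p(\,\cdot\,|Z=1)+r\nu.
$$
Each of the two equivocations of $q$ is at most $(1-r)\ln s$, and $H(Z)_q=h_2(\beta-r)$. For $x$ in the support of $\nu$ we have $q(x,Z=0)=r\pi(u,v)$ and $q(x)\ge\pi(u,v)/(2s^2)$. So $H(Z|X)_q\ge-r\ln(2rs^2)$. Hence
\begin{equation}\label{yes}
L_{f_*}(p\,|\,r)\le F(r)+r\ln2.
\end{equation}

\emph{Suppose the value is at most $\delta$.} Any $q$ within total variation distance $r$ of $p$ can be written as $q=(1-r)p'+r\nu$, where $p'$ and $\nu$ are distributions and $(1-r)p'\le p$. We estimate the terms of $f_*(q)$ in turn.

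Under $p'$ we have $W=0$ and $p'(u,a)\le p(u)/(s(1-r))$. This gives $H(A|UW)_{p'}\ge\ln s+\ln(1-r)$. Since $W$ is binary, $H(A|UW)_\nu\ge H(A|U)_\nu-\ln2$. The same holds for $B$ and $V$. By concavity of the equivocation,
\begin{equation}\label{n1}
H(A|UW)_q+H(B|VW)_q\ge2(1-r)\ln s-r\,\mathbb E_\nu\ln[\nu(A|U)\nu(B|V)]-3.4\,r.
\end{equation}

Next, $\beta-r+r\nu(Z=1)\le q(Z=1)\le1/2$, and $h_2'\ge\ln(1/(2\delta))$ on $(0,\beta]$. With $w(0)=1$ and $w(1)=2\delta$, this gives
\begin{equation}\label{n2}
H(Z)_q\ge h_2(\beta-r)-r\,\mathbb E_\nu\ln w(Z).
\end{equation}

Let $\bar z(x)=1-z(x)$. Then $q(x,\bar z(x))=r\nu(x,\bar z(x))$. On the support of $\nu$, put $m(x,z)=e\,q(x)/(r\nu(x,z))$ if $z=\bar z(x)$, and $m(x,z)=1$ otherwise. The inequality $h_2(y)\le y\ln(e/y)$ gives
\begin{equation}\label{n3}
H(Z|X)_q\le r\,\mathbb E_\nu\ln m(X,Z).
\end{equation}

Combining (\ref{n1})--(\ref{n3}) and applying Jensen's inequality, we get
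$$
f_*(q)\ge h_2(\beta-r)+2(1-r)\ln s-3.4\,r-r\ln\Xi,
$$
where $\Xi=\mathbb E_\nu[\nu(A|U)\,\nu(B|V)\,w(Z)\,m(X,Z)]$. Since $q(x)\le\pi(u,v)/s^2+r\nu(x)$,
$$
\Xi\le1+e+\frac{e}{rs^2}\sum_x\pi(u,v)\,\nu(a|u)\,\nu(b|v)\,w(\bar z(x)).
$$
Conditional distributions that are undefined may be chosen arbitrarily here.

The terms with $z(x)=1$ sum to the expected measure of the edges satisfied by labels drawn independently from $\nu(\cdot|u)$ and $\nu(\cdot|v)$. This is at most $\delta$. The remaining terms sum to at most $2\delta$. As $rs^2\le\delta$, we obtain $\Xi\le(1+4e)\delta/(rs^2)\le12\delta/(rs^2)$. Therefore
\begin{equation}\label{no}
L_{f_*}(p\,|\,r)\ge F(r)+r\ln(1/\delta)-6r.
\end{equation}

Let $\widehat L$ have defect at most $\kappa\eps\ln(1/\eps)$. If the value is $1$, then (\ref{yes}) gives $\widehat L\le F(\eps)+\eps$. If the value is at most $\delta$, apply (\ref{no}) with $r=\eps+\eps^2$. We have $F'\ge-2\ln(1/\eps)$ on $[\eps,2\eps]$ and $\ln(1/\delta)=2\kappa\ln(1/(2\eps))$. Hence
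$$
\widehat L\ge F(\eps)+\kappa\,\eps\ln(1/\eps)-O(\eps),
$$
with an absolute implied constant. For small $\eps$ this exceeds $F(\eps)+2\eps$. The table $p$ has polynomial size, and $F(\eps)$ can be computed in polynomial time to the required precision. So $\widehat L$ decides the instance. $\Box$

\begin{thebibliography}{99}

\bibitem{LLB} M.E.~Shirokov, Local lower bounds on characteristics of quantum and classical systems, arXiv:2210.11462.

\bibitem{ADV} M.E.~Shirokov, The Alicki--Fannes--Winter technique in the quasi-classical settings: advanced version and its applications, arXiv:2505.00882.

\bibitem{NS} M.~Nussbaum, A.~Szko{\l}a, The Chernoff lower bound for symmetric quantum hypothesis testing, Ann. Statist. 37 (2009), 1040--1057.

\bibitem{Yang} T.-H.~Yang, Modular commutator as a robust topological invariant and approximate Markovianity, arXiv:2609.09019.

\bibitem{AF} R.~Alicki, M.~Fannes, Continuity of quantum conditional information, J. Phys. A 37 (2004), L55--L57.

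\bibitem{W} A.~Winter, Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints, Comm. Math. Phys. 347 (2016), 291--313.

\bibitem{EoF} M.E.~Shirokov, The $\eps$-smoothed Entanglement of Formation and its relation to the Moreau--Yosida approximation, arXiv:2610.35797.

\bibitem{HD} E.P.~Hanson, N.~Datta, Maximum and minimum entropy states yielding local continuity bounds, J. Math. Phys. 59 (2018), 042204.

\bibitem{Gour} G.~Gour, Optimal universal bounds for quantum divergences, arXiv:2603.09885.

\bibitem{CMI-CB} M.E.~Shirokov, Tight continuity bounds for the quantum conditional mutual information, for the Holevo quantity and for capacities of quantum channels, arXiv:1512.09047.

\bibitem{LCB} M.E.~Shirokov, Close-to-optimal continuity bound for the von Neumann entropy and other quasi-classical applications of the Alicki--Fannes--Winter technique, arXiv:2207.08791.

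\bibitem{BLT} M.~Berta, L.~Lami, M.~Tomamichel, Continuity of entropies via integral representations, arXiv:2408.15226.

\bibitem{LR} E.H.~Lieb, M.B.~Ruskai, Some operator inequalities of the Schwarz type, Adv. Math. 12 (1974), 269--273.

\bibitem{BM} S.~Burer, R.D.C.~Monteiro, Local minima and convergence in low-rank semidefinite programming, Math. Program. 103 (2005), 427--444.

\bibitem{LJ} S.~Lacoste-Julien, Convergence rate of Frank--Wolfe for non-convex objectives, arXiv:1607.00345.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, 2nd ed., Springer, 1993, Chapter 4.

\bibitem{Lind} G.~Lindblad, Expectations and entropy inequalities for finite quantum systems, Comm. Math. Phys. 39 (1974), 111--119.

\bibitem{CMI} M.E.~Shirokov, Measures of quantum correlations in infinite-dimensional systems, arXiv:1506.06377.

\bibitem{CDDK} F.~Chierichetti, A.~Das, A.~Dasgupta, R.~Kumar, Approximate modularity, Proc. FOCS 2015.

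\bibitem{KP} N.J.~Kalton, N.T.~Peck, Twisted sums of sequence spaces and the three space problem, Trans. Amer. Math. Soc. 255 (1979), 1--30.

\bibitem{Aud} K.M.R.~Audenaert, A sharp continuity estimate for the von Neumann entropy, J. Phys. A 40 (2007), 8127--8136.

\bibitem{KSS} M.~Kova\v{c}evi\'c, I.~Stanojevi\'c, V.~\v{S}enk, On the hardness of entropy minimization and related problems, arXiv:1207.1238.

\bibitem{BV} R.~Bruno, U.~Vaccaro, The Information Bottleneck and the Privacy Funnel are NP-hard, arXiv:2610.22272.

\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, M.~Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998), 501--555.

\bibitem{Raz} R.~Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998), 763--803.

\end{thebibliography}

\end{document}
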